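# Optimal Spectral Gaps of Flower-Petals Laplacians on Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

The flower-petals (FP) model assigns to a simplicial complex one Laplacian for each simplex order. Each petal obeys its own Alon–Boppana bound, but the petals are nested and cannot all reach these bounds. We ask how large their spectral gaps can be when only the number of simplices of each order through a node is prescribed. For all large degrees in an explicit full-dimensional cone, we find the exact limit of the best gap of every petal among clique complexes. One sequence of complexes attains all these limits at once. For two petals, the result covers all simplicial complexes and every degree $d\ge12$, and it fails for $d=6$. The main tool is a new eigenvalue bound computed from the link of a single node. It also extends the Chapman–Linial–Peled bound to graphs with irregular links.

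## 1 Introduction

Spectral methods move information through a network by a random walk, and the spectral gap governs how fast that walk mixes. For large $d$-regular graphs the limit is classical. The second adjacency eigenvalue is at least $2\sqrt{d-1}-o(1)$ (Nilli 1991), and graphs that meet this value are called Ramanujan.

To handle group interactions, Huang et al. (2024) introduced the FP model of a simplicial complex. The nodes form a core and the $p$-simplices form the $p$-th petal. A walk from the core into that petal and back defines a Laplacian $\mathcal L_p$. Their network HiGCN filters a signal by all these operators in parallel, so a complex has several relevant gaps. This leads to our question.

> If every node lies in $d_p$ simplices of order $p$, for $p=1,\dots,P$, how large can the gap of each $\mathcal L_p$ be? Can one complex be best for all petals?

The petals cannot be optimized separately, because a $(p+1)$-simplex forces short cycles in the $p$-th petal. The usual comparison with a universal cover does not give the answer either. The numbers $d_p$ do not say how simplices overlap, so complexes with the same degrees need not share a cover. For example, six triangles through a node may share no edge, share one common edge, or lie in a single $K_5$.

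We show that, for large degrees, it is best to glue simplices along single nodes in the pattern of a tree, whenever the degrees allow this.

**Main contributions.** We prove an Alon–Boppana bound for weighted graphs that depends only on the links of single nodes (Theorem 4.2). From it we obtain the exact optimal gap of each petal, and we show that these optima are attained together (Theorem 4.3). For two petals we give explicit degree ranges, with an example showing that some restriction is needed (Theorem 4.4).

## 2 Related Work

**Bounds from a common cover.** Feng and Li (1996) extended the Alon–Boppana bound to biregular bipartite graphs, which settles a single petal taken alone. Similar bounds hold for the quotients of a fixed infinite graph (Grigorchuk and Żuk 1999). Mohanty and O'Donnell (2020) studied optimal quotients of free and additive products. The norms of free products are classical (Woess 2000), and random lifts approach the norm of their universal cover (Bordenave and Collins 2019). Our constructions apply these last two results. The new part of this paper is the lower bound, which assumes no covering map.

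**Bounds from short cycles.** Paschke (1993) found the sharp bound on the norm of a vertex-transitive graph that contains a cycle of a given length. Abért, Glasner, and Virág (2016) proved quantitative bounds without transitivity, and Huang and Rahman (2019) proved qualitative results for irregular graphs. The closest work is by Chapman, Linial, and Peled (2020). They assume that every edge lies in exactly $b$ triangles, and count closed walks using a stack. We prescribe only counts at nodes, and we treat all simplex orders. Table 1 compares the statements for triangles.

| Source | Assumption on the $d$-regular graph | Lower bound |
|---|---|---|
| Alon–Boppana | none | $2\sqrt{d-1}$ |
| Abért–Glasner–Virág, Thm. 3 | every node is in a triangle | $2\sqrt{d-1}+\frac{d-2}{(d-1)^4}$ |
| Paschke | vertex-transitive, with a triangle | (5) with $t=1$ |
| Chapman–Linial–Peled | every edge is in exactly $b$ triangles | $b+2\sqrt{d-1-b}$ |
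| **Theorem 4.4(a)** | every node is in at least $t$ triangles; $t\le d/2$, $d\ge12$ | (5), sharp for each $t$ |
| **Theorem 4.4(b)** | every node is in at least $bd/2$ triangles; $d-1-b\ge20d^{2/3}$ | $b+2\sqrt{d-1-b}$ |

*Table 1: Bounds on the norm of an infinite graph, or on the limiting second eigenvalue of finite graphs.*

## 3 Preliminaries

A $p$-simplex has $p+1$ nodes, and a $j$-clique has $j$ nodes. A *clique complex* is a complex whose simplices are exactly the cliques of its underlying graph. The *link* of a node in a graph is the subgraph induced on its neighbors.

**Definition 3.1.** A simplicial complex has *petal degrees* $(d_1,\dots,d_P)$ if its dimension is at most $P$ and every node lies in exactly $d_p$ simplices of order $p$, for each $p$.

Let $\mathcal H_p$ be the incidence matrix between the $n$ nodes and the $p$-simplices, and put $W_p=\mathcal H_p\mathcal H_p^\top-d_pI$. For $u\ne v$, the entry $W_p(u,v)$ counts the $p$-simplices containing both nodes. In particular, $W_1$ is the adjacency matrix. For $d_p>0$, the FP Laplacian and its second smallest eigenvalue are

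$$\mathcal L_p=I-\frac{\mathcal H_p\mathcal H_p^\top}{(p+1)d_p},\qquad \operatorname{gap}(\mathcal L_p)=\frac{pd_p-\lambda_2(W_p)}{(p+1)d_p},$$

where $\lambda_2$ is the second largest eigenvalue. Maximizing the gap therefore means minimizing $\lambda_2(W_p)$.

In the main text, $o(1)$ refers to $n\to\infty$ with all degrees fixed. For $d_p\ge2$, the Feng–Li bound reads

$$\lambda_2(W_p)\ge R_p-o(1),\qquad R_p:=p-1+2\sqrt{p(d_p-1)}.\tag{1}$$

## 4 Methodology

We first describe the extremal object, and then the bound that compares it with other complexes.

### 4.1 Free Flowers

**Definition 4.1.** Let $\mathbf m=(m_1,\dots,m_P)$ be nonnegative integers. The *free flower* $\mathcal T_{\mathbf m}$ is the complex in which every node lies in $m_s$ maximal simplices of order $s$, and the incidence graph between nodes and maximal simplices is a tree.

Its petal degrees satisfy

$$d_p=\sum_s\binom sp m_s,\qquad\text{equivalently}\qquad m_s=\sum_{j\ge s}(-1)^{j-s}\binom js d_j.\tag{2}$$

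We call an integer vector $(d_1,\dots,d_P)$ *admissible* if all these $m_s$ are nonnegative. This holds, for instance, whenever $d_j\ge(j+1)d_{j+1}\ge0$ for all $j<P$.

Fix $p$ with $d_p>0$, and put $w_s=\binom{s-1}{p-1}$. For $s\ge p$ and $\zeta>0$, let $r_s$ be the root in $(0,1)$ of $\zeta r=w_s(1-r)(1+sr)$. Define

$$\Sigma^0(\zeta)=\sum_{s\ge p}m_s\,s\,w_s\,r_s,\qquad \Lambda_p=\inf_{\zeta>0}\big(\zeta+\Sigma^0(\zeta)\big).\tag{3}$$

This is the classical free-product expression for the norm of $W_p$ on $\mathcal T_{\mathbf m}$.

We have $\sum_sm_ssw_s=pd_p$, and $r_s>r_p$ for $s>p$. Hence

$$\zeta+\Sigma^0(\zeta)\ge \frac1{r_p}+p-1+p(d_p-1)r_p\ge R_p,$$

so $\Lambda_p\ge R_p$. For the top petal with $d_P\ge2$, equality holds. If $d_{p+1}>0$ and $d_p\ge3$, then $\Lambda_p>R_p$. Indeed, the first inequality is then strict for every $\zeta$, and its left side tends to $pd_p>R_p$ as $\zeta\to0$ and to infinity as $\zeta\to\infty$.

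### 4.2 A Bound from a Single Link

Let $W$ be a symmetric matrix on a countable node set, with nonnegative integer entries, zero diagonal and bounded row sums. Fix a node $v$. Write $W_u=W_{uv}$ and $U=\{u:W_u>0\}$. For $\zeta>0$, consider the *link equations*

$$\zeta f_u=(1-f_u)\,T_u(f),\qquad T_u(f)=W_u(1+f_u)+\sum_{x\in U}\min(W_{ux},W_x)f_x\qquad(u\in U).\tag{4}$$

They have a unique solution in $(0,1)^U$ (Lemma A.1). Put

$$\Sigma(\zeta)=\sum_{u\in U}W_uf_u,\qquad \Lambda(v)=\inf_{\zeta>0}\big(\zeta+\Sigma(\zeta)\big).$$

**Theorem 4.2.** *We have $\|W\|\ge\min_v\Lambda(v)$. For $n\times n$ matrices whose row sums are bounded by a constant, $\lambda_2(W)\ge\min_v\Lambda(v)-o(1)$.*

The proof is in Appendix A. It examines the Green function at a node where its diagonal is nearly minimal. In a $d$-regular graph with $b$-regular links, the solution of (4) is a constant $f$, and $\zeta+\Sigma=1/f+b+(d-1-b)f$. Thus Theorem 4.2 contains the Chapman–Linial–Peled bound.

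### 4.3 Optimal Gaps of All Petals

**Theorem 4.3.** *For every $P$ there is a constant $D(P)$ with the following property. Let $(d_1,\dots,d_P)$ be admissible, and let $p$ satisfy $d_p\ge D(P)$.*

*(a) Every clique complex with these petal degrees has $\lambda_2(W_p)\ge\Lambda_p-o(1)$. Equivalently,*

$$\operatorname{gap}(\mathcal L_p)\le\frac{pd_p-\Lambda_p}{(p+1)d_p}+o(1).$$

*(b) For $p=1$, the same bound holds for every $d_1$-regular graph in which each node lies in at least $d_j$ copies of $K_{j+1}$, for $2\le j\le P$. In particular, it holds for every simplicial complex with these petal degrees.*

*(c) There is a single sequence of clique complexes with these petal degrees along which $n\to\infty$ and $\lambda_2(W_p)\to\Lambda_p$ for all such $p$.*

In this range, only the highest nonempty petal can reach the Ramanujan value $R_p$. However, there is no trade-off between the petals once their degrees are fixed. Parts (b), (a) and (c) are proved in Appendices C, D and E.

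### 4.4 Two Petals

For $P=2$, write $d=d_1$ and $t=d_2$. Admissibility means $0\le t\le d/2$, and (3) becomes

$$\Lambda_1=\inf_{\zeta>0}\Big[\zeta+\frac{d-2t}2\Big(\sqrt{\zeta^2+4}-\zeta\Big)+\frac t2\Big(\sqrt{(\zeta-1)^2+8}-\zeta+1\Big)\Big].\tag{5}$$

**Theorem 4.4.** *Let $t$ be a positive integer. Consider $d$-regular graphs in which every node lies in at least $t$ triangles.*

*(a) If $d\ge12$ and $t\le d/2$, then $\lambda_2\ge\Lambda_1-o(1)$. There are arbitrarily large clique complexes with petal degrees $(d,t)$ that have $\lambda_2(W_p)\le\Lambda_p+o(1)$ for both $p=1$ and $p=2$.*

*(b) Put $b=2t/d$. If $d-1-b\ge20d^{2/3}$, then $\lambda_2\ge b+2\sqrt{d-1-b}-o(1)$.*

*(c) Both lower bounds fail for $(d,t)=(6,3)$.*

Part (b) reaches far outside the admissible cone. It is sharp whenever $b+1$ is an integer dividing $d$, by the construction of Chapman, Linial, and Peled. The lower bounds are proved in Appendix B, and the constructions are in Appendix E.

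## 5 Examples

**The cost of triangles.** For $d=12$ and $t=0,1,3,6$, formula (5) gives approximately $6.633$, $6.757$, $6.994$ and $7.325$. When $0<t<d/2$, a link with $t$ edges cannot be regular, so the Chapman–Linial–Peled theorem does not apply.

**Middle petals.** Suppose that $m_P=m\ge2$ and all other $m_s$ vanish. Then

$$\Lambda_p=\binom{P-1}{p-1}\Big(P-1+2\sqrt{P(m-1)}\Big).$$

As $m\to\infty$, the ratio $\Lambda_p/R_p$ tends to $\binom{P-1}{p-1}^{1/2}$. For the middle petals, (1) therefore underestimates the true value by a factor exponential in $P$.

**A small exception.** Three triangles at each node of a 6-regular graph can come from $\mathbf m=(0,3)$, for which $\Lambda_1=5$. They can also come from one tetrahedron and three further edges, that is, from $\mathbf m=(3,0,1)$. In the second case, taking $\zeta=2$ in (3) gives

$$\Lambda_1\le2+3(\sqrt2-1)+\sqrt3<4.98.$$

At this degree, overlapping triangles expand better than edge-disjoint ones.

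## 6 Conclusion

For large admissible petal degrees, the free flower gives the best possible gap of every FP Laplacian of a clique complex, and all these gaps can be achieved together. For the first and last petals, the bounds hold in all simplicial complexes. For the intermediate petals our proof needs a clique complex, and we do not know whether this is necessary. The least value of $D(P)$ and the optimum for general inadmissible degrees also remain open.

# Appendix

## A Proof of the link bound

Write (4) as $f=\Phi(f)$, where $\Phi_u=T_u/(\zeta+T_u)$. A nonnegative vector $g$ is a *subsolution* if $g\le\Phi(g)$, and a *supersolution* if $g\ge\Phi(g)$. The next lemma is the standard argument for concave monotone maps (Krasnosel'skii 1964).

**Lemma A.1.** *The link equations have a unique solution in $(0,1)^U$. It lies above every subsolution and below every supersolution. The subsolutions form a convex set.*

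*Proof.* On nonnegative vectors, each $\Phi_u$ is increasing and concave, with values in $(0,1)$. Iterating from zero gives a solution, and concavity gives the last claim.

Let $g$ be a subsolution and $F$ a supersolution. Take the largest $\theta\in[0,1]$ with $\theta g\le F$. If $\theta<1$, then

$$F\ge\Phi(\theta g)\ge\theta\Phi(g)+(1-\theta)\Phi(0)>\theta g$$

in every coordinate, which contradicts maximality. So $g\le F$, and uniqueness follows. ∎

**Proof of Theorem 4.2.** Fix $\lambda>\|W\|$ and put $G=(\lambda I-W)^{-1}$. Take a node $v$ and $u\in U$. Let $G'$ be the corresponding inverse after deleting $v$, and $G''$ the inverse after deleting $u$ and $v$, both extended by zero. All three have nonnegative entries, by the Neumann series. The Schur complement formulas give

$$G'_{xy}=G_{xy}-\frac{G_{xv}G_{vy}}{G_{vv}},\qquad G''_{xy}=G'_{xy}-\frac{G'_{xu}G'_{uy}}{G'_{uu}},\qquad F_x:=\frac{G_{xv}}{G_{vv}}=\sum_yG'_{xy}W_y\quad(x\ne v).$$

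The $(v,v)$ entry of $(\lambda I-W)G=I$ reads

$$\lambda=\frac1{G_{vv}}+\sum_{x\in U}W_xF_x.\tag{6}$$

We also have $\lambda F_u=W_u+\sum_{x\ne v}W_{ux}F_x$ and $\lambda G'_{uu}=1+\sum_{x\ne v}W_{ux}G'_{xu}$. Eliminating $\lambda$ gives

$$F_u=G'_{uu}W_u+\sum_{x\ne v}W_{ux}\big(G'_{uu}F_x-F_uG'_{xu}\big).$$

Each bracket equals $G'_{uu}\sum_yG''_{xy}W_y\ge0$. So the right side does not increase when $W_{ux}$ is replaced by $\omega_x=\min(W_{ux},W_x)$. Moreover,

$$\sum_x\omega_xG'_{xu}\le\sum_{x\ne u}G'_{ux}W_x=F_u-G'_{uu}W_u.$$

Combining these facts gives

$$F_u(1+F_u)\ge G'_{uu}\,T_u(F)=\big(G_{uu}-G_{vv}F_u^2\big)\,T_u(F).\tag{7}$$

Let $z=\inf_xG_{xx}\ge1/\lambda$, and choose a sequence of nodes $v$ with $G_{vv}\to z$. Only finitely many weighted graphs occur on $\{v\}\cup U$, and (6) bounds $F$ on $U$. Passing to a subsequence, we may assume that this weighted graph is fixed and that $F$ converges on $U$.

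Since $G_{uu}\ge z$, the limit of (7) gives $F_u\ge z(1-F_u)T_u(F)$. Thus the limiting $F$ is a supersolution for $\zeta=1/z$. Lemma A.1 and (6) now give $\lambda\ge\zeta+\Sigma(\zeta)\ge\min_v\Lambda(v)$. Letting $\lambda\downarrow\|W\|$ proves the first claim.

For the second claim, consider a sequence with $n\to\infty$ and $\lambda_2(W)\le\lambda_0$. The quantity $\min_v\Lambda(v)$ takes finitely many values, so we may assume that it is constant. Since degrees are bounded, each graph contains two disjoint balls with no edge between them, whose radius tends to infinity with $n$. By interlacing and the Perron–Frobenius theorem, one of the two principal submatrices has norm at most $\lambda_0$.

A subsequence of these balls converges locally to a weighted graph of norm at most $\lambda_0$. Each weighted neighborhood in the limit occurs in infinitely many of the original graphs. The first claim therefore gives $\lambda_0\ge\min_v\Lambda(v)$. ∎

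## B Lower bounds for two petals

In this appendix and the next, $W$ is the adjacency matrix of a $d$-regular graph and $L$ is the link of $v$. Adjacency $\sim$, the degree $b_u$ and the closed neighborhood $N[u]$ all refer to $L$. We write $f(S)=\sum_{x\in S}f_x$. Then $T_u(f)=1+f(N[u])$ and $\Sigma=\sum_uf_u$.

Define the increasing function $\sigma(x)=\zeta/(1-x)-1/x$ on $(0,1)$, so that $\sigma(r_s)=s$. The link equations become

$$\sigma(f_u)=1+\sum_{x\sim u}\frac{f_x}{f_u},\qquad\text{and hence}\qquad\sum_u\sigma(f_u)\ge d+2|E(L)|\tag{8}$$

by the AM–GM inequality on each edge. A direct calculation gives

$$\sigma(x)-\sigma(y)-\sigma'(y)(x-y)=(x-y)^2\Big[\frac{\zeta}{(1-x)(1-y)^2}-\frac1{xy^2}\Big].$$

Since $\zeta f_u/(1-f_u)\le1+\Sigma$, it follows that

$$\sigma(f_u)\le\sigma(y)+\sigma'(y)(f_u-y)\quad\text{whenever}\quad(1+\Sigma)y^2\le(1-y)^2.\tag{9}$$

By Theorem 4.2, it suffices to bound $\zeta+\Sigma(\zeta)$ from below for every $\zeta>0$. Deleting edges of $L$ can only lower $f$, by Lemma A.1. For the rest of this appendix we therefore assume that $L$ has exactly $t$ edges.

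**Proof of the lower bound in Theorem 4.4(a).** Put $\alpha=r_1$ and $\beta=r_2$. Then

$$\zeta=\frac1\alpha-\alpha=\frac1\beta+1-2\beta,\qquad\Sigma^0=d\alpha+2t(\beta-\alpha).$$

The constant vector $\alpha$ is a subsolution. So is the vector equal to $\beta$ on the two ends of an edge and zero elsewhere. Thus $f_u=\alpha$ at isolated nodes of $L$, and $f_u\ge\beta$ at all other nodes. Let $\zeta_1=(d-2)/\sqrt{d-1}$.

*Step 1: an upper bound on subsolutions.* Suppose that $\zeta\ge\zeta_1$. Then $\alpha\le(d-1)^{-1/2}<0.302$ and $t\le(1+\alpha^{-2})/2$. Define

$$\theta=\frac1\alpha-\frac1\beta=1+\alpha-2\beta,\qquad\kappa=\frac{1-\theta}\alpha=1+2\beta\theta.$$

Since $2\beta=1+\alpha-\theta$, we have $\kappa\le1+(1+\alpha)^2/4<1.424$. Hence $\theta>1/2$, which gives $\kappa\ge1+\alpha$ and

$$\theta\le1-\alpha-\alpha^2.\tag{10}$$

We claim that every subsolution $g\ge\alpha$ with $\sum_ug_u\le\Sigma^0$ satisfies $g\le\theta$. Since $b_u\le t$,

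$$g(N[u])\le(b_u+1)\alpha+2t(\beta-\alpha)\le\alpha+t\alpha\kappa.$$

Therefore $\zeta g_u/(1-g_u)\le1+\alpha+\frac12(1+\alpha^{-2})\alpha\kappa$. This is at most $\zeta\theta/(1-\theta)$ provided that

$$\alpha^2(1+\alpha)\kappa+\tfrac12(1+\alpha^2)\alpha\kappa^2\le(1-\alpha^2)(1-\alpha\kappa).$$

The left side increases in $\alpha$ and $\kappa$, and the right side decreases. At $(\alpha,\kappa)=(0.302,1.424)$, the left side is below $0.504$ and the right side is above $0.517$. This proves the claim.

*Step 2: the range $\zeta\ge\zeta_1$.* Let $\ell(x)=1+(x-\alpha)/(\beta-\alpha)$. Then

$$(\beta-\alpha)\,x(1-x)\big(\sigma(x)-\ell(x)\big)=(x-\alpha)(x-\beta)(x-\theta).$$

Indeed, both sides are monic cubics that vanish at $\alpha$ and $\beta$ and have constant term $\alpha-\beta$.

Suppose that $\Sigma<\Sigma^0$. By Step 1, each $f_u$ lies in $\{\alpha\}\cup[\beta,\theta]$, so $\sigma(f_u)\le\ell(f_u)$. Now (8) gives $\sum_u\ell(f_u)\ge d+2t$, which says that $\Sigma\ge\Sigma^0$. This contradiction shows that $\Sigma\ge\Sigma^0$, and so $\zeta+\Sigma\ge\Lambda_1$.

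*Step 3: the range $\zeta<\zeta_1$.* Evaluate $\alpha$ and $f$ at $\zeta_1$, so that $\alpha^{-2}=d-1$. By Step 2, some convex combination $g$ of $f$ and the constant vector $\alpha$ has sum $\Sigma^0(\zeta_1)$. It is a subsolution at $\zeta_1$. Step 1 and (10) give $\alpha\le g_u\le1-\alpha-\alpha^2$. The endpoints of this interval are the roots of the concave quadratic $(1-x)(1+(d-1)x)-\zeta_1$. Hence

$$1+(d-1)g_u\ge\frac{\zeta_1}{1-g_u}.$$

Write $\zeta=\zeta_1-d\varepsilon$. Then $0<\varepsilon<\alpha$, so $g_u+\varepsilon<1$. Expanding gives

$$(1-g_u-\varepsilon)\Big(\frac{\zeta_1g_u}{1-g_u}+\varepsilon\Big)-\zeta(g_u+\varepsilon)=\varepsilon\Big[1+(d-1)g_u-\frac{\zeta_1}{1-g_u}\Big]+(d-1)\varepsilon^2\ge0.$$

Since $T_u(g+\varepsilon)\ge\zeta_1g_u/(1-g_u)+\varepsilon$, the vector $g+\varepsilon$ is a subsolution at $\zeta$. Consequently,

$$\zeta+\Sigma(\zeta)\ge\zeta+\Sigma^0(\zeta_1)+d\varepsilon=\zeta_1+\Sigma^0(\zeta_1)\ge\Lambda_1.\qquad∎$$

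**Proof of Theorem 4.4(b).** Put $c=d-1-b$, $y=\Sigma/d$ and $\lambda=\zeta+\Sigma$. The hypothesis implies $d^{1/3}\ge20$.

Suppose first that $y\le0.9d^{-1/3}$. Then $dy^3+2y\le1$, which is the condition in (9). Averaging (9) and using (8) gives $\sigma(y)\ge b+1$. Thus $\zeta\ge1/y+b-(b+1)y$, and

$$\lambda\ge1/y+b+cy\ge b+2\sqrt c.$$

Now suppose that $y>0.9d^{-1/3}$. We may assume that $\lambda\le d$, because $b+2\sqrt c\le d$. Put

$$h_u=\Sigma-f(N[u]),\qquad c_u=d-1-b_u,\qquad Z=\sum_uh_u=\sum_uc_uf_u.$$

The link equations can be written as $\lambda f_u=1+\sum_{x\sim u}f_x+f_uh_u$. Dividing by $f_u$ and averaging gives $\lambda\ge b+Z/d$, as in (8).

The same equations give $(\lambda+1)f_u\ge dy-h_u$. Multiplying by $c_u$ and summing gives $(\lambda+1)Z\ge d^2cy-(d-1)Z$. Hence

$$Z/d\ge cy/2\ge0.45\sqrt{20}\,\sqrt c>2\sqrt c.\qquad∎$$

## C The first petal

We begin with a reduction that applies to every $p$. From here through Appendix D, implied constants depend only on $P$.

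Since $r_s\le(1+s)w_s/\zeta$, we have $\Sigma^0=O(d_p/\zeta)$. Hence $\Lambda_p\le C_0\sqrt{d_p}$ for some $C_0=C_0(P)$. On the other hand, $f_u\ge1/(1+\zeta)$, so $\Sigma\ge d_p/(1+\zeta)$. This gives $\Sigma\ge\Lambda_p$ whenever $1+\zeta\le\sqrt{d_p}/C_0$.

For the remaining $\zeta$, the number $z=1/\zeta$ is as small as we wish once $D(P)$ is large. Also, (2) gives $d_j\le2^Pd_p$ for $j\ge p$. By Theorem 4.2, it suffices to derive a contradiction, for small $z$, from

$$\Sigma<\Sigma^0=O(1/z),\qquad d_j=O(z^{-2})\quad(p\le j\le P).\tag{11}$$

In these two appendices, $o(1)$ refers to $z\to0$, uniformly over all links and degrees.

**Proof of Theorem 4.3(b).** By appending zeros to the degree vector, we may assume that $P\ge3$. Put $\Delta=\lceil z^{-0.9}\rceil$, and define $\phi(b)=\sigma^{-1}(b+1)$ for real $b\ge0$. Thus $\phi(s-1)=r_s$.

*Step 1: expanding $\Sigma^0$.* With $\phi=z\psi$ and $\xi=zb$, the defining equation is $\psi=(1-z\psi)(1+(\xi+z)\psi)$. By the implicit function theorem, $\psi$ is analytic in $(z,\xi)$ near the origin. At $z=0$ it equals $1/(1-\xi)$. Therefore

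$$\phi^{(i)}(b)=(1+o(1))\,i!\,z^{i+1}\qquad(0\le b\le\Delta,\ 0\le i\le P).\tag{12}$$

The $i$-th forward difference $\delta_i$ of $\phi$ at zero obeys the same estimate, so it is positive.

Let $k_i(u)$ be the number of $i$-cliques among the neighbors of $u$ in $L$, with $k_0(u)=1$. Put $Q_u=\sum_{i<P}k_i(u)\delta_i$. The link has at least $d_{i+1}$ cliques of size $i+1$. Newton's formula and (2) give

$$\Sigma^0=\sum_sm_s\,s\sum_i\binom{s-1}i\delta_i=\sum_{i<P}(i+1)d_{i+1}\delta_i\le\sum_uQ_u.\tag{13}$$

*Step 2: distributing $\Sigma$ among the nodes.* Put $\hat b_u=\min(b_u,\Delta)$ and $\pi_u=\phi'(\hat b_u)$. By (11), we may apply (9) with $y=\phi(\hat b_u)=O(z)$. Together with (8), this gives

$$f_u\ge\phi(\hat b_u)+\pi_u(b_u-\hat b_u)+\pi_u\sum_{x\sim u}\Big(\frac{f_x}{f_u}-1\Big).$$

Sum over $u$. By AM–GM, the two terms belonging to an edge $ux$ contribute at least $-(\sqrt{\pi_u}-\sqrt{\pi_x})^2$. Charge this loss to an endpoint of larger degree, breaking ties arbitrarily. Let $V_u$ be $\phi(\hat b_u)+\pi_u(b_u-\hat b_u)$ minus the total charge to $u$. Then $\Sigma\ge\sum_uV_u$.

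By (12), the derivative of $\sqrt{\phi'}$ is $O(z^2)$ on $[0,\Delta]$. The loss of an edge is therefore

$$O(z^4)(\hat b_u-\hat b_x)^2=o(z^3)\,|\hat b_u-\hat b_x|.$$

So the charge to $u$ is at most $o(z^3)\Delta b_u$. It is also at most $o(z^3)\nu_u$, where $\nu_u=\binom{b_u}2-k_2(u)$. This is because $b_u-b_x\le|N[u]\setminus N[x]|$, and these cardinalities sum to $2\nu_u$ over $x\sim u$.

*Step 3: nodes with $b_u\le\Delta$.* The remainder in Newton's formula of order $P-1$ is $\binom{b_u}P\phi^{(P)}(\eta)$ for some $\eta\in[0,\Delta]$, and this is nonnegative. Hence

$$\phi(b_u)\ge\sum_{i<P}\binom{b_u}i\delta_i\ge Q_u+\nu_u\delta_2.$$

Since $\delta_2=(2+o(1))z^3$, the last term covers the charge. Thus $V_u\ge Q_u$.

*Step 4: nodes with $b_u>\Delta$.* On $[0,\Delta]$ we have $\phi''=(2+o(1))z^3$. In particular, $\phi'(\Delta)-\delta_1\ge(2-o(1))z^3(\Delta-1)$. Newton's formula of order one and the two bounds on the charge now give, for every node $u$,

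$$V_u\ge\delta_0+b_u\delta_1+\tfrac12z^3b_u(\hat b_u-1).\tag{14}$$

By (11) and (13), $\Sigma<d\delta_0+2d_2\delta_1+O(z)$. Summing (14) therefore gives $\sum_ub_u(\hat b_u-1)=O(z^{-2})$. So only $O(z^{-0.4})$ nodes have degree above $z^{-0.8}$.

An $i$-clique among the neighbors of $u$ either consists of such nodes or contains a node of degree at most $z^{-0.8}$. Counting both kinds gives $k_i(u)=O(b_uz^{-0.8(i-1)})$ for $i\ge2$. Thus

$$Q_u\le\delta_0+b_u\delta_1+O(z^{2.2})\,b_u.$$

If $b_u>\Delta$, the last term of (14) is $(\frac12+o(1))z^{2.1}b_u$, so again $V_u\ge Q_u$.

We conclude that $\Sigma\ge\sum_uQ_u\ge\Sigma^0$, contradicting (11). ∎

## D The higher petals

Part (a) of Theorem 4.3 for $p=1$ follows from part (b). So let $p\ge2$, and let $W=W_p$ for a clique complex with the given degrees. The link $L$ of $v$ has exactly $d_j$ cliques of size $j$, and none of size above $P$. The weight $W_u$ counts the $p$-cliques of $L$ through $u$.

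A *wedge at $u$* is an ordered pair of $p$-cliques through $u$, possibly equal. It is *closed* if their union is a clique, and *open* otherwise. There are $W_u^2$ wedges at $u$. Let $M_u$ of them be closed.

Partition $U$ into the connected components of the hypergraph of $p$-cliques, and call these *classes*. Since $p\ge2$, each clique of size at least $p$ lies in one class. For a class $C$, put $E_C=\sum_{u\in C}W_u^2$ and $M_C=\sum_{u\in C}M_u$.

**Lemma D.1.** *If the class $C$ is not a clique, then $E_C=O(E_C-M_C)$.*

*Proof.* Join two distinct $p$-cliques through $u$ when their union is a clique. The union of a pairwise joined family is a clique of $L$, so such a family has at most $2^P$ members. Turán's theorem gives $M_u\le(1-2^{-P})W_u^2+W_u$. Separating the nodes with $W_u<2^{P+1}$, we obtain

$$E_C\le2^{P+1}(E_C-M_C)+4^{P+1}|C|.$$

It remains to show that each $x\in C$ lies in the union of an open wedge, since this gives $|C|\le2p(E_C-M_C)$.

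Extend a $p$-clique through $x$ to a maximal clique $S\subsetneq C$. By connectivity, some $p$-clique $\tau$ contains a node $u\in S$ and a node $y\notin S$. If $x\not\sim y$, pair $\tau$ with a $p$-subset of $S$ containing $u$ and $x$. If $x\sim y$, maximality gives $x'\in S$ with $x'\not\sim y$. For $p\ge3$, pair $\tau$ with a $p$-subset of $S$ containing $u,x,x'$. For $p=2$, use $\{x,y\}$ and $\{x,x'\}$. In each case the wedge is open and its union contains $x$. ∎

**Proof of Theorem 4.3(a).** Assume (11).

*Step 1: expanding $\Sigma^0$.* Put $q(s)=sw_sr_s$ for $s\ge p$, and $q(s)=0$ for $0\le s<p$. Let $c_j$ be the $j$-th forward difference of $q$ at zero. Then $c_j=0$ for $j<p$, and (2) gives

$$\Sigma^0=\sum_jd_jc_j=\sum_{S\text{ a clique of }L}c_{|S|}.\tag{15}$$

Iterating $r_s=zw_s\big(1+(s-1)r_s-sr_s^2\big)$ gives $r_s=\sum_{k\ge1}(zw_s)^ka_k(s)$, where $a_1=1$ and $a_k$ is a polynomial of degree at most $k-1$. The series converges for small $z$ and $s\le P$. The coefficient of $z^k$ in $q(s)$ is thus $sw_s^{k+1}a_k(s)$, a polynomial in $s$ of degree at most $(k+1)p-1$. Differences of higher order annihilate it, so

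$$c_j=O\big(z^{1+\lceil(j-2p+1)/p\rceil}\big)\qquad(j\ge2p).\tag{16}$$

The coefficient of $z$ in $q(s)$ is $sw_s^2$, the number of wedges in $K_s$. By inclusion–exclusion, the coefficient of $z$ in $c_j$ counts the wedges whose union is a given $j$-clique. In particular, $\Sigma^0=z\sum_uM_u+O(1)$.

*Step 2: all weights are $o(1/z)$.* The link equations give $f_u\ge zW_u/(1+zW_u)$. Hence

$$\sum_u\frac{zW_u^2}{1+zW_u}\le\Sigma<z\sum_uM_u+O(1)=O(1/z).\tag{17}$$

This implies $zW_u=O(1)$ for every $u$, and then $\sum_uW_u^2=O(z^{-2})$.

Let $\varepsilon=1/(8P)$, and call $u$ *heavy* if $W_u>z^{-1+\varepsilon}$. Only $O(z^{-4\varepsilon})$ nodes have weight above $z^{-1+2\varepsilon}$, and they span $O(z^{-1/2})$ cliques. Consider any other clique through a heavy node $u$, of size between $p$ and $2p-1$. It contains a node $x$ with $W_x\le z^{-1+2\varepsilon}$. It is also the union of a $p$-clique through $u$ and $x$ and a $p$-clique through $x$. So there are at most $pW_uz^{-1+2\varepsilon}$ such cliques. Each clique is the union of $O(1)$ wedges, and therefore $M_u=o(W_u^2)$ for heavy $u$.

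By (17), the terms $zW_u^2/(1+zW_u)-zM_u$ have sum at most $O(1)$. The term of a heavy node is $\Omega(zW_u^2)$. Every other term is at least $-z^2W_u^3\ge-z^{1+\varepsilon}W_u^2$, so these terms sum to at least $-O(z^{-1+\varepsilon})$. It follows that $zW_u=O(z^{\varepsilon/2})$ for all $u$. Consequently,

$$W_uf_u\ge(1-o(1))\,zW_u^2.\tag{18}$$

*Step 3: comparing class by class.* We show that every class $C$ satisfies

$$\sum_{u\in C}W_uf_u\ge\sum_{S\subseteq C\text{ a clique}}c_{|S|}.\tag{19}$$

Summing over the classes and using (15) then contradicts (11).

Suppose that $C$ is an $s$-clique. Then $W_u=w_s$ and $W_{ux}\ge w_s$ for distinct $u,x\in C$. The vector equal to $r_s$ on $C$ and zero elsewhere is a subsolution. So the left side of (19) is at least $q(s)$, which equals the right side.

Now suppose that $C$ is not a clique, and let $k_j$ count its $j$-cliques. For $p\le j\le2p-1$, each $j$-clique is the union of a wedge, so $k_j\le E_C$. These sizes contribute $zM_C+O(z^2E_C)$ to the right side of (19).

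For $j\ge2p$, put $a=j-2p+1$. We use the Kruskal–Katona theorem in Lovász's form (Lovász 1979, Exercise 13.31): for real $x\ge j$, any $\binom xj$ sets of size $j$ contain at least $\binom xi$ distinct subsets of size $i\le j$. It gives $k_j^{(2p-1)/j}=O(k_{2p-1})=O(E_C)$. Also $k_j\le d_j=O(z^{-2})$. Therefore

$$k_j=k_j^{(2p-1)/j}\,k_j^{a/j}=O\big(E_C\,z^{-2a/j}\big).$$

If $j>2p$, then $2a/j<a/p$. If $j=2p$, then $2a/j=1/p<1$. In both cases $2a/j<\lceil a/p\rceil$, so (16) gives $k_jc_j=o(zE_C)$.

The right side of (19) is thus $zM_C+o(zE_C)$. By (18), the left side is at least $(1-o(1))zE_C$. Lemma D.1 now gives (19). ∎

## E Constructions

A *base* for $\mathbf m$ is a finite set together with $m_s$ partitions of it into blocks of size $s+1$, for each $s$. Partitions may repeat. For a partition $\pi$ with block size $s(\pi)+1$, let $A_\pi$ be the adjacency matrix of the union of the cliques on its blocks. Put $B_p=\sum_\pi w_{s(\pi)}A_\pi$. Call the base *good for $p$* if every eigenvalue of $B_p$ on $\mathbf 1^\perp$ is at most $\Lambda_p$.

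**Lemma E.1.** *Given a base, there are arbitrarily large clique complexes with petal degrees (2) that satisfy $\lambda_2(W_p)\le\Lambda_p+o(1)$ for all $p$ for which the base is good.*

*Proof.* We first check that $\|W_p\|\le\Lambda_p$ on $\mathcal T_{\mathbf m}$. Discard the maximal simplices of order below $p$, and choose a root in each remaining component. Let $h(x)$ be the product of the numbers $r_s$ over the maximal simplices on the path from the root to $x$. If the last one has order $s$, then

$$\frac{(W_ph)(x)}{h(x)}=w_s\Big(\frac1{r_s}+s-1\Big)+\Sigma^0-sw_sr_s=\zeta+\Sigma^0.$$

At a root the ratio is $\Sigma^0$. The Schur test gives $\|W_p\|\le\zeta+\Sigma^0$ for every $\zeta$, as required.

Now take a uniformly random $N$-fold lift of the incidence graph between the elements and the blocks of the base. By the standard moment calculation, its number of cycles of length at most six has a Poisson limit (see Greenhill, Janson, and Ruciński 2010). So with probability bounded away from zero, there are no such cycles. In that event, two lifted blocks share at most one node, and every triangle lies in a block. The lifted blocks are then the maximal simplices of a clique complex with petal degrees (2).

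Give each incidence at a block of size $s+1$ the weight $\sqrt{w_s}$. The weighted incidence matrix $H$ satisfies $HH^\top=W_p+(\sum_sm_sw_s)I$, both on this complex and on $\mathcal T_{\mathbf m}$. The universal cover of each component of the base incidence graph is the incidence tree of $\mathcal T_{\mathbf m}$.

We use the following case of Theorem 2 of Bordenave and Collins (2019). Restrict the adjacency operator of a random lift of a fixed weighted graph to the functions that sum to zero on every fiber. Then its norm converges in probability to the norm on the universal cover.

Hence, with probability tending to one, all eigenvalues of $W_p$ on those functions are at most $\Lambda_p+o(1)$, for every $p$ at once. On functions that are constant on fibers, $W_p$ acts as $B_p$. This proves the lemma. ∎

**Proof of Theorem 4.3(c).** Take a set of $(P+1)!$ elements. For each $s$, cycle through all its partitions into blocks of size $s+1$ until $m_s$ have been chosen. By symmetry, a complete round sums to a positive multiple of $J-I$, where $J$ is the all-ones matrix. This is negative definite on $\mathbf 1^\perp$.

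The incomplete rounds contribute a matrix whose norm is bounded in terms of $P$. Since $\Lambda_p\ge2\sqrt{d_p-1}$, the base is good whenever $d_p\ge D(P)$, after enlarging $D(P)$. Lemma E.1 and part (a) finish the proof. ∎

**Proof of the construction in Theorem 4.4(a).** Take six elements. Choose $t$ partitions by cycling through the ten splittings into two triples. Choose $d-2t$ perfect matchings by cycling through the five matchings in a 1-factorization of $K_6$. Complete rounds are again negative definite on $\mathbf 1^\perp$.

On this space, a splitting acts as $3xx^\top-I$, where $x$ has entries $\pm1/\sqrt6$. Distinct splittings satisfy $|\langle x,x'\rangle|=1/3$. The Gram matrix of $k\ge1$ distinct splittings therefore has norm at most $1+(k-1)/3$, and the sum of their matrices has largest eigenvalue at most $2$ on $\mathbf 1^\perp$. The leftover matchings contribute at most $4$.

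Thus the eigenvalues of $B_1$ on $\mathbf 1^\perp$ are at most $6<2\sqrt{11}\le\Lambda_1$. Those of $B_2$ are at most $2$, while

$$\Lambda_2=\inf_{0<r<1}\big(1/r+1+2(t-1)r\big)\ge2.$$

The base is good for both petals, and Lemma E.1 applies. ∎

**Proof of Theorem 4.4(c).** For $\mathbf m=(3,0,1)$, take four elements with their three perfect matchings and the partition into one block. Then $B_1=2(J-I)$, so the base is good for $p=1$. Lemma E.1 and the calculation in Section 5 give arbitrarily large 6-regular graphs with three triangles at every node and $\lambda_2<4.98$. For $(d,t)=(6,3)$, both bounds in Theorem 4.4 would equal $5$. ∎
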